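\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\MM{\mathbb{M}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\Q{\mathcal{Q}}

\begin{document}

\title{Optimal stopping of conditional McKean-Vlasov jump diffusions: verification without smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Agram and \O ksendal for optimal stopping of conditional McKean-Vlasov jump diffusions. The candidate value function is $C^1$, and it is $C^2$ with locally bounded second derivatives outside a Lipschitz surface on which the process spends no time. We do not approximate it by smooth functions. Its Taylor remainder is at most quadratic, so the continuous part of its It\^o correction is absolutely continuous in time, and it suffices to differentiate this correction away from the surface.

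Derivatives in the measure variable are taken in any separable Hilbert norm in which the stochastic Fokker-Planck equation holds. The printed statement fails for the total variation norm, and it needs four further corrections, each of which we justify by an example. We prove the corrected statement, without assuming that the optimal time is finite. As an illustration we revisit the optimal time to sell.
\end{abstract}

\section{Introduction}
Let $B=(B_1,\dots,B_m)$ be a Brownian motion and $\widetilde N$ a compensated Poisson random measure. We consider the $\RR^d$-valued state equation
\begin{equation}\label{MK}
dX(t)=\alpha(t,X(t),\mu_t)dt+\beta(t,X(t),\mu_t)dB(t)+\int\gamma(t,X(t^-),\mu_{t^-},\zeta)\widetilde N(dt,d\zeta),
\end{equation}
in which $\mu_t$ is the conditional law of $X(t)$ given the common noise $B_1$ up to time $t$. For a starting time $s\ge0$, put $Y(t)=(s+t,X(t),\mu_t)$.

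\begin{problem}\label{P}
Given a profit rate $f$, a bequest function $g$ and a class $\T$ of stopping times, find
\[
\Phi(y)=\sup_{\tau\in\T}J^\tau(y),\qquad\text{where }J^\tau(y)=\EE^y\Big[\int_0^\tau f(Y(t))dt+g(Y(\tau))\Big],
\]
together with a stopping time that attains the supremum.
\end{problem}

Agram and \O ksendal \cite[Theorem 3.2]{AO} give variational inequalities which ensure that a function $\phi$ equals $\Phi$. The difficulty is that $\phi$ need not be $C^2$ across the boundary of the continuation region $\D=\{\phi>g\}$. Their proof follows the classical scheme of \O ksendal \cite[Theorem 10.4.1 and Appendix D]{O} and \O ksendal and Sulem \cite{OS}. It approximates $\phi$ by $C^2$ functions with control of their generators, applies the Dynkin formula to these, and passes to the limit. The approximation theorem is quoted from the finite-dimensional theory, as it is in the later paper of Agram, Pucci and \O ksendal \cite{APO} on impulse control.

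Change of variable formulas for functions that are singular on a surface have been studied extensively in finite dimensions; we refer to Peskir \cite{P} and to Cai and De Angelis \cite{CD}. For smooth functions of conditional laws, see Fadle, Talbi and Touzi \cite{FTT}. Talbi, Touzi and Zhang \cite{TTZ} prove a verification theorem for smooth solutions in a different model, based on the law of the stopped process.

The method closest to ours is F\"ollmer's pathwise proof of the It\^o formula \cite{F}. It was extended to Banach spaces by Hirai \cite{H}; see also Ananova and Cont \cite{AC} for weakly differentiable functions. From F\"ollmer we borrow the idea of summing Taylor remainders along a fixed path and comparing them with its quadratic variation. We then identify the limit by differentiating it at almost every time. Compared with \cite{AO}, this has three advantages:\\
(i) No approximating functions are needed. We do not need the Dynkin formula for general $C^2$ functions of $Y$ either, only Riemann sums and quadratic variation.\\
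(ii) The only compact sets used are closures of pieces of a path. The proof in \cite{AO} exhausts $\D$ by open sets with compact closure, which is impossible for a nonempty open set in infinite dimensions.\\
(iii) One identity gives both the upper bound and optimality, whether or not $y\in\D$, and whether or not the exit time from $\D$ is finite.

The statement in \cite{AO} cannot be taken literally. The norm on measures has to be specified, and we allow any separable Hilbert norm in which the equation for $Y$ holds. In addition, a factor $\frac12$ in the generator must be removed, the inequality in part (A) must also hold in $\D$, $\phi$ must equal $g$ outside the solvency region, and $\D$ must be open in part (B). The Appendix gives an example for each of these five points.

The paper is organised as follows. Section 2 describes the process $Y$ and lists the standard facts we use. In Section 3 we state and prove the theorem, and in Section 4 we apply it to the optimal time to sell.

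\section{The stochastic Fokker-Planck equation and the extended state}
The filtration $\mathbb F$ satisfies the usual conditions, and $\widetilde N(dt,d\zeta)=N(dt,d\zeta)-\nu(d\zeta)dt$. Several independent Poisson random measures are treated as one, on the disjoint union of their mark spaces. By \cite{AO1}, the conditional law solves
\begin{equation}\label{FP}
d\mu_t=A_0^*\mu_t\,dt+A_1^*\mu_t\,dB_1(t),
\end{equation}
where $\langle A_i^*\mu,\psi\rangle=\langle\mu,A_i\psi\rangle$ for test functions $\psi$, and
\begin{align*}
A_0\psi&=\alpha\cdot\nabla\psi+\tfrac12\operatorname{tr}(\beta\beta^T\nabla^2\psi)+\int\{\psi(\cdot+\gamma)-\psi-\gamma\cdot\nabla\psi\}\nu(d\zeta),\\
A_1\psi&=\beta^{(1)}\cdot\nabla\psi.
\end{align*}
Here $\beta^{(j)}$ is column number $j$ of $\beta$.

Let $\MM$ be a linear space of signed measures on $\RR^d$, equipped with a separable inner product norm. Put
\[
E=\RR\times\RR^d\times\MM,\qquad E_+=[0,\infty)\times\RR^d\times\MM,
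\]
and let $H$ be the completion of $E$. As in \cite{AO}, we combine \eqref{MK} and \eqref{FP} into one equation,
\begin{equation}\label{Y}
dY(t)=b_0(Y(t))dt+\sum_{j=1}^m b_j(Y(t))dB_j(t)+\int c(Y(t^-),\zeta)\widetilde N(dt,d\zeta),\qquad Y(0)=y,
\end{equation}
with
\[
b_0=(1,\alpha,A_0^*\mu),\quad b_1=(0,\beta^{(1)},A_1^*\mu),\quad b_j=(0,\beta^{(j)},0)\ \ (j\ge2),\quad c=(0,\gamma,0).
\]
In a starting point $y=(s,x,\mu)$, the measure $\mu$ is always a probability measure. \emph{We assume throughout that \eqref{Y} holds in $H$.} By this we mean that $Y$ is an adapted c\`adl\`ag process in $E_+$ satisfying \eqref{Y}, and that $\|b_0\|+\sum_{j\ge1}\|b_j\|^2+\int\|c\|^2d\nu$ is a.s.\ locally integrable in time along $Y$.

\begin{example}\label{norm}\rm
Let $q(x)=x$, let $\MM$ consist of the finite signed measures with a finite first moment, and put
\[
\|\mu\|^2=|\langle\mu,q\rangle|^2+\int_{\RR^d}|\hat\mu(\xi)|^2e^{-|\xi|^2}d\xi .
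\]
This is a Fourier norm of the kind used in \cite{AO2}, with the mean added. The map $x\mapsto\delta_x$ is $C^2$ into the completion of $\MM$, with bounded first and second derivatives. Therefore, for probability measures $\mu$,
\[
\|A_0^*\mu\|+\|A_1^*\mu\|^2\le C\Big\langle\mu,\ |\alpha|+|\beta|^2+\int|\gamma|^2d\nu\Big\rangle .
\]
Under the usual Lipschitz and linear growth conditions, with a square integrable initial law, the right side at $\mu=\mu_t$ is integrable over $[0,T]\times\Omega$ for every $T$. Testing \eqref{FP} with $q$ and $e^{-i\xi\cdot x}$ then shows that \eqref{Y} holds in $H$.
\end{example}

We use four standard facts; see \cite{M} for (F1) and (F2), and \cite[Chapters I and II]{JS} for (F3) and (F4). Write $t_i=i2^{-p}$ and $\Delta_iY=Y(t_{i+1})-Y(t_i)$. The limits in (F1) and (F2) hold in probability as $p\to\infty$, for each dyadic $t$. Sums over $j$ run from $1$ to $m$.

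\begin{description}
\item[(F1)] If $u$ is an adapted c\`adl\`ag process in $H^*$, then $\sum_{t_i<t}u(t_i)\Delta_iY\to\int_0^tu(r^-)dY(r)$.
\item[(F2)] If $Q$ is a bounded symmetric bilinear form on $H$, then
\[
\sum_{t_i<t}Q(\Delta_iY,\Delta_iY)\to V^Q(t):=\int_0^t\sum_jQ(b_j,b_j)dr+\sum_{r\le t}Q(\Delta Y(r),\Delta Y(r)),
\]
where $b_j=b_j(Y(r))$ and the last sum converges absolutely. We write $V$ for $V^Q$ when $Q$ is the inner product.
\item[(F3)] $Y$ is quasi-left-continuous: if stopping times $\theta_n$ increase to $\theta$, then $Y(\theta_n)\to Y(\theta)$ a.s.\ on $\{\theta<\infty\}$.
\item[(F4)] For predictable $\psi\ge0$ we have $\EE\iint\psi\,N(dr,d\zeta)=\EE\iint\psi\,\nu(d\zeta)dr$ in $[0,\infty]$.
\end{description}

\section{Sufficient variational inequalities without smoothing}
We first make Problem \ref{P} precise. Open sets, balls and boundaries are relative to $E_+$. Fix an open set $S\subset E_+$ (the solvency region), put $\tau_S=\inf\{t>0;Y(t)\notin S\}$, and let $\T$ be the set of stopping times $\tau\le\tau_S$. The functions $f,g:E_+\to\RR$ are Borel, and $g(Y(\tau))$ means $0$ on $\{\tau=\infty\}$. As in \cite{AO}, we assume for every starting point $y\in S$ that
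\begin{gather}
\EE^y\Big[\int_0^\tau|f(Y(t))|dt+|g(Y(\tau))|\Big]<\infty\quad\text{for all }\tau\in\T,\label{int}\\
\{g^-(Y(\tau));\tau\in\T\}\text{ is uniformly integrable.}\label{ui}
\end{gather}

We write $D\phi$ and $D^2\phi$ for the Fr\'echet derivatives in $(s,x,\mu)$. At each point they extend to bounded forms on $H$. The first order Taylor remainder of $\phi$ is
\[
R(z,z')=\phi(z')-\phi(z)-D\phi(z)(z'-z),
\]
and the generator of $Y$ is
\begin{equation}\label{G}
\G\phi(z)=\G_0\phi(z)+\int R\big(z,z+c(z,\zeta)\big)\nu(d\zeta),\qquad \G_0\phi=D\phi\,b_0+\tfrac12\sum_jD^2\phi(b_j,b_j).
\end{equation}
A condition on $\G\phi(z)$ presupposes that it is defined, with an absolutely convergent integral. Such conditions are needed only at states that $Y$ can visit.

A \emph{Lipschitz graph} is a set $\{w+h(w)e;\ w\in W\}$, where $W$ is a closed hyperplane through the origin of $E$, $e\in E\setminus W$ is a unit vector, and $h:W\to\RR$ is Lipschitz.

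\begin{theorem}\label{main}{\bf (Variational inequalities)}
Assume that \eqref{Y} holds in $H$ and that \eqref{int} and \eqref{ui} hold. Let $\phi:S\to\RR$, extend it by $\phi=g$ outside $S$, and put $\D=\{z\in S;\phi(z)>g(z)\}$.
\begin{itemize}
\item[(A)] Suppose that, for every starting point $y\in S$,
\begin{description}
\item[{\rm(i)}] $\phi\in C^1(S)$;
\item[{\rm(ii)}] $\phi\ge g$ on $S$, and $\phi(Y(t))\to g(Y(\tau_S))\mathbf 1_{\{\tau_S<\infty\}}$ a.s.\ as $t\to\tau_S^-$;
\item[{\rm(iii)}] $\EE^y\big[\int_0^{\tau_S}\mathbf 1_{\partial\D}(Y(t))dt\big]=0$;
\item[{\rm(iv)}] near each point of $S\cap\partial\D$, the set $\partial\D$ is contained in a Lipschitz graph;
\item[{\rm(v)}] $\phi\in C^2(S\setminus\partial\D)$, and $D^2\phi$ is bounded near each point of $S\cap\partial\D$;
\item[{\rm(vi)}] $\G\phi+f\le0$ on $S\setminus\partial\D$.
\end{description}
Then $\phi(y)\ge\Phi(y)$ for every starting point $y\in S$.
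\item[(B)] Suppose moreover that $\D$ is open (as it is when $g$ is continuous) and that
\begin{description}
\item[{\rm(vii)}] $\G\phi+f=0$ on $\D$;
\item[{\rm(viii)}] $\{\phi(Y(\tau));\tau\in\T\text{ bounded},\ \tau\le\tau_\D\}$ is uniformly integrable for every starting point $y\in S$, where $\tau_\D=\inf\{t>0;Y(t)\notin\D\}$.
\end{description}
Then $\phi(y)=\Phi(y)$ for every starting point $y\in S$, and $\tau^*=\tau_\D$ is optimal.
\end{itemize}
\end{theorem}

The hypotheses $\phi\in C(\overline S)$ and $\tau_\D<\infty$ of \cite{AO} are not needed.

\bigskip
\dproof
\textbf{Step 1: The remainder is at most quadratic.} We claim that for each compact $K\subset S$ there is a constant $C_K$ with
\begin{equation}\label{quad}
|R(z,z')|\le C_K\|z'-z\|^2,\qquad z,z'\in K.
\end{equation}
It is enough to show that $D\phi$ is Lipschitz near each $z_0\in S$. Indeed, a finite cover of $K$ by balls then gives \eqref{quad} for small $\|z'-z\|$, and $R$ is bounded on $K\times K$.

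For $z_0\notin\partial\D$ this follows from the continuity of $D^2\phi$. For $z_0\in\partial\D$ we use the familiar cone property of Lipschitz graphs. Take a ball $U\subset S$ about $z_0$ in which (iv) applies and $\|D^2\phi\|\le C$ off $\partial\D$. After replacing $(e,h)$ by $(-e,-h)$ if necessary, the time component of $e$ is nonnegative. The function $F(w+re)=r-h(w)$ vanishes on $U\cap\partial\D$, has a Lipschitz constant $L$, and satisfies $F(z+re)=F(z)+r$. For $z\neq z'$ close to $z_0$, the point
\[
z''=z'+2L\|z'-z\|\,e
\]
lies in $U$, and $F$ is strictly increasing along the segments from $z$ to $z''$ and from $z'$ to $z''$. So each segment meets $\partial\D$ at most once. Since $D\phi$ is continuous, the mean value inequality gives
\[
\|D\phi(z)-D\phi(z')\|\le C\big(\|z''-z\|+\|z''-z'\|\big)\le C(1+4L)\|z'-z\|.
\]

\medskip\noindent
\textbf{Step 2: The It\^o formula holds for $\phi$.} Fix a starting point $y\in S$ and let
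\[
\theta_n=n\wedge\inf\{t\ge0;\ \operatorname{dist}(Y(t),E_+\setminus S)\le1/n\}\le\tau_S.
\]
By (F3), $Y$ is outside $S$ at time $\lim\theta_n$ whenever this time is finite. Hence $\theta_n\uparrow\tau_S$ a.s. Because $Y$ is c\`adl\`ag, the closure $K=K(\omega)$ of $\{Y(t);t<\theta_n\}$ is a compact subset of $S$. Define
\[
\Lambda(t)=\phi(Y(t))-\phi(y)-\int_0^tD\phi(Y(r^-))dY(r),\qquad t\le\theta_n .
\]
This process is c\`adl\`ag, with jumps $R_r:=R(Y(r^-),Y(r))$. We claim that a.s.
\begin{equation}\label{ito}
\Lambda(t)=\tfrac12\int_0^t\sum_jD^2\phi(Y(r))(b_j,b_j)dr+\sum_{r\le t}R_r,\qquad t\le\theta_n .
\end{equation}

The set $D^2\phi(S\setminus\partial\D)$ is separable, being a continuous image of a separable space. Let $\Q$ consist of a countable dense subset of it, the zero form and the inner product. Along a subsequence of partitions, (F1) with $u(t)=D\phi(Y(t))\mathbf 1_{\{t<\theta_n\}}$ and (F2) hold a.s., simultaneously for all dyadic $t$ and all $Q\in\Q$. Fix such a path which, by (iii), also spends no time on $\partial\D$ before $\tau_S$. For dyadic $t<t'<\theta_n$, telescoping gives
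\[
\Lambda(t')-\Lambda(t)=\lim\sum_{t\le t_i<t'}R\big(Y(t_i),Y(t_{i+1})\big).
\]
Consequently, for $Q\in\Q$, $\kappa\ge0$ and any interval $I=[r_1,r_2)\subset[0,\theta_n)$,
\begin{equation}\label{key}
\begin{aligned}
&\text{if }\quad\big|R(z,z')-\tfrac12Q(z'-z,z'-z)\big|\le\kappa\|z'-z\|^2\quad\text{for all }z,z'\in Y(I),\\
&\text{then }\quad\big|(\Lambda-\tfrac12V^Q)(t')-(\Lambda-\tfrac12V^Q)(t)\big|\le\kappa\big(V(t')-V(t)\big)\quad\text{for all }t<t'\text{ in }I.
\end{aligned}
\end{equation}
This follows from (F2) for dyadic $t,t'$, and by right continuity for the others. We use it twice.

First take $Q=0$ and $\kappa=C_K$, as Step 1 allows. Then $\Lambda$ has finite variation and $|d\Lambda|\le C_K\,dV$ on $[0,\theta_n)$. The measure $dV$ has no singular continuous part, so $d\Lambda$ has none. Thus
\[
\Lambda(t)=\int_0^t\Lambda'(r)dr+\sum_{r\le t}R_r
\]
for $t<\theta_n$, with absolute convergence. Adding the last jump extends this to $t=\theta_n$.

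It remains to find $\Lambda'$. For almost every $r<\theta_n$ we have $Y(r)\notin\partial\D$ and, by Lebesgue's differentiation theorem, $\Lambda'(r)$ exists and $(V^Q)'(r)=\sum_jQ(b_j,b_j)$ for all $Q\in\Q$. Fix such an $r$ and $\varepsilon>0$. Choose $Q\in\Q$ and a ball in $S\setminus\partial\D$ about $Y(r)$ on which $\|D^2\phi-Q\|\le\varepsilon$. The path stays in this ball during some interval $[r,r+\delta)$. By Taylor's formula, \eqref{key} applies there with $\kappa=\varepsilon$. Take $t=r$, divide by $t'-r$ and let $t'\downarrow r$ to get
\[
\Big|\Lambda'(r)-\tfrac12\sum_jQ(b_j,b_j)\Big|\le\varepsilon\sum_j\|b_j\|^2 .
\]
Letting $\varepsilon\to0$ gives $\Lambda'(r)=\frac12\sum_jD^2\phi(Y(r))(b_j,b_j)$, and \eqref{ito} is proved.

\medskip\noindent
\textbf{Step 3: Taking expectations.} By \eqref{Y}, we can write \eqref{ito} as
\begin{equation}\label{dec}
\phi(Y(t))=\phi(y)+M(t)+\int_0^t\G_0\phi(Y(r))dr+\sum_{r\le t}R_r,\qquad t\le\theta_n,
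\end{equation}
where $M$ collects the $dB$ and $\widetilde N$ integrals. Stopped at any $\theta_n$, it is a locally square integrable martingale with continuous $\langle M\rangle$. The increasing process
\[
\Psi(t)=\langle M\rangle(t)+\int_0^t|\G_0\phi(Y(r))|dr+\sum_{r\le t}|R_r|
\]
is finite for $t<\tau_S$. Hence $T_n=\theta_n\wedge\inf\{t<\tau_S;\Psi(t)\ge n\}$ increases to $\tau_S$.

Let $\tau\in\T$ and $\tau_n=\tau\wedge T_n$. Since $\Psi\le n$ on $[0,\tau_n)$, the variable $M(\tau_n)$ is square integrable with mean zero. Moreover, by \eqref{dec} and $\phi\ge g$,
\[
\sum_{r\le\tau_n}R_r^-\le n+\Big(\sum_{r\le\tau_n}R_r\Big)^-\le2n+|\phi(y)|+|M(\tau_n)|+g^-(Y(\tau_n)),
\]
which is integrable. We may therefore apply (F4) to $R^+$ and $R^-$ separately and subtract. Taking expectations in \eqref{dec} and adding the integral of $f$, we obtain
\begin{equation}\label{dynkin}
\EE^y\Big[\int_0^{\tau_n}f(Y(t))dt+\phi(Y(\tau_n))\Big]=\phi(y)+\EE^y\Big[\int_0^{\tau_n}(\G\phi+f)(Y(t))dt\Big].
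\end{equation}
A priori both sides lie in $(-\infty,\infty]$. By (iii) and (vi), they are at most $\phi(y)$.

\medskip\noindent
\textbf{Step 4: Conclusion.} With $\phi(Y(\infty))=0$, we have
\begin{equation}\label{lim}
\phi(Y(\tau_n))\to\phi(Y(\tau))\ge g(Y(\tau))\quad\text{a.s.}
\end{equation}
Indeed, either $\tau_n=\tau$ for large $n$, or $\tau_n$ approaches $\tau=\tau_S$ strictly from below and (ii) applies. Also $\phi(Y(\tau_n))\ge-g^-(Y(\tau_n))$. So \eqref{int}, \eqref{ui} and Fatou's lemma, applied in \eqref{dynkin}, give $J^\tau(y)\le\phi(y)$. This proves (A).

For (B), take $\tau=\tau_\D\in\T$. Since $Y(t)\in\D$ for $0<t<\tau_\D$, the right side of \eqref{dynkin} equals $\phi(y)$ by (vii). Since $\D$ is open and $Y$ is right continuous, $Y(\tau_\D)\notin\D$ when $\tau_\D<\infty$. Thus the limit in \eqref{lim} is $g(Y(\tau_\D))$, and by (viii) the convergence holds in $L^1$. Hence $J^{\tau_\D}(y)=\phi(y)$, and (B) follows from (A).
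\fproof

\section{Application: the optimal time to sell}
We return to the first example of \cite{AO}, in which the optimal time can be infinite. Let $d=1$, use the norm of Example \ref{norm}, and write $v=\langle\mu,q\rangle$ and $v_t=\langle\mu_t,q\rangle$. Suppose that
\[
dX(t)=v_t\Big(\alpha_0dt+\sigma_1dB_1(t)+\sigma_2dB_2(t)+\int\gamma_0(\zeta)\widetilde N(dt,d\zeta)\Big),
\]
with constants $\alpha_0,\sigma_1,\sigma_2>0$ and $\gamma_0\in L^2(\nu)$. Take $S=\{v>0\}$, $f=0$ and $g=e^{-\rho s}(v-a)$, where $a>0$. The following solution was found in \cite[Theorem 4.1]{AO}.

\begin{theorem}
Assume $\alpha_0<\rho$. Let $\lambda>1$ solve $\alpha_0\lambda+\frac12\sigma_1^2\lambda(\lambda-1)=\rho$, and put $\xi=\lambda a/(\lambda-1)$. Then $\Phi=e^{-\rho s}\psi(v)$ for $v>0$, where
\[
\psi(v)=\begin{cases}(\xi-a)(v/\xi)^\lambda,&0<v<\xi,\\ v-a,&v\ge\xi,\end{cases}
\]
and $\tau^*=\inf\{t>0;v_t\ge\xi\}$ is optimal.
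\end{theorem}

\dproof
Put $\phi=e^{-\rho s}\psi(v)$. The function $\psi$ is $C^1$, and it is strictly convex on $(0,\xi)$. So $\D=\{0<v<\xi\}$, $\phi\ge g$, and (i), (iv), (v) hold. By \eqref{FP}, $dv_t=v_t(\alpha_0dt+\sigma_1dB_1(t))$. This gives $\tau_S=\infty$ and (iii). Next,
\[
\G\phi=e^{-\rho s}\big(-\rho\psi+\alpha_0v\psi'+\tfrac12\sigma_1^2v^2\psi''\big)
\]
vanishes for $v<\xi$. For $v>\xi$ it equals $e^{-\rho s}(\rho a-(\rho-\alpha_0)v)$, which is negative because $\alpha_0\lambda<\rho$ implies $\xi>\rho a/(\rho-\alpha_0)$. Hence (vi) and (vii) hold.

Finally, $0\le\psi(v)\le v$ and $e^{-\rho t}v_t\to0$ a.s. The variable $\sup_te^{-\rho t}v_t/v_0$ is integrable, since its logarithm is exponentially distributed with parameter $1+2(\rho-\alpha_0)/\sigma_1^2>1$. This gives (ii), (viii), \eqref{int} and \eqref{ui}, and Theorem \ref{main} applies.
\fproof

If $\alpha_0<\sigma_1^2/2$ and $v_0<\xi$, then $\tau^*=\infty$ with positive probability. A verification theorem that requires $\tau_\D<\infty$ does not cover this case.

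\section{Appendix: The formulation of the theorem}
We explain here the corrections made to the statement of \cite[Theorem 3.2]{AO}. Nothing in this section is used in the proof. The corrections in Examples \ref{ex-vi} and \ref{ex-bd} agree with the hypotheses of \cite[Theorem 3.4]{APO}. We take $d=1$.

\begin{example}[The norm]\rm
The only norm on measures named in \cite{AO} is the total variation norm, and with it the theorem is false. Let $dX=dB_1$. Let $S$ consist of the states with $\|\mu-\delta_a\|_{TV}<\frac12$ for some $a=a(\mu)\in\RR$. The point $a(\mu)$ is unique and locally constant, while $a(\mu_t)=a(\mu_0)+B_1(t)$ and $\tau_S=\infty$. Take $f=0$ and $\phi=g=e^{-s}\mathbf 1_{\{a(\mu)>0\}}$. All derivatives in $(x,\mu)$ vanish, so $\G\phi=-\phi\le0$. Also $\D=\emptyset$, and all the hypotheses hold. Yet $\Phi>0=\phi$ when $a(\mu)<0$.
\end{example}

\begin{example}[The mixed derivative]\rm
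When \eqref{G} is written out, it agrees with the operator in \cite{AO} except for the term $\sum_i\beta_{i,1}\frac{\partial}{\partial x_i}\langle\nabla_\mu\phi,A_1^*\mu\rangle$, which is printed there with a factor $\frac12$. The correct factor is $1$. Indeed, let $dX=dB_1$, $\mu_0=\delta_{X(0)}$ and $\phi=x\langle\mu,q\rangle$. Then $\phi(Y(t))=X(t)^2$ has drift $1$, and only this term contributes. The term vanishes in both applications in \cite{AO}.
\end{example}

\begin{example}[Condition (vi)]\label{ex-vi}\rm
In \cite{AO}, (vi) is imposed only outside $\D$. This makes no difference in part (B), because of (vii), but it is not enough for part (A). Take $S=E_+$, $f=e^{-s}$, $g=0$ and $\phi=\frac12e^{-s}$. Then $\D=S$, so the printed condition is empty and (i)--(v) hold. But $\Phi=e^{-s}>\phi$.
\end{example}

\begin{example}[Values outside $S$]\label{ex-bd}\rm
The convention $\phi=g$ outside $S$ matters only if $Y$ can jump out of $S$. In \cite{AO}, $\phi$ is a continuous function on $\overline S$, so $\G\phi$ is undefined if jumps leave $\overline S$. If they land on $\partial S$, the continuous boundary values can give a wrong answer. Let $dX(t)=-w(X(t^-))dN(t)$, where $N$ is a Poisson process of rate $1$ and $w$ is Lipschitz, with $w=0$ on $[0,1]$ and $w(x)=x$ on $[2,3]$. Let $S=\{x\in(0,1)\cup(2,3)\}$ and $\phi=e^{-s}\mathbf 1_{\{x\ge2\}}$ on $\overline S$. Put $f=2\phi$ and $g=\phi$ on $S$, and $g=e^{-s}$ outside $S$. With these values of $\phi$, conditions (i)--(v) hold and $\G\phi+f=0$ on $S$. But $J^{\tau_S}=\frac32e^{-s}>\phi$ for $x\in(2,3)$.
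\end{example}

\begin{example}[Openness of $\D$]\rm
The proof in \cite{AO} uses that $\D$ is open when it writes $\D$ as a union of open sets. Part (B) fails otherwise. Take $S=E_+$, $f=\phi=e^{-s}$ and $g=e^{-s}\mathbf 1_{\{s>1\}}$. Then $\D=\{s\le1\}$, $\tau_\D$ is finite and (i)--(viii) hold. But $J^{\tau_\D}=e^{-s}-e^{-1}<e^{-s}=\Phi$ for $s<1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AO} Agram, N., \& \O ksendal, B. (2022). Optimal stopping of conditional McKean-Vlasov jump diffusions. arXiv:2207.13994, version of 28 July 2022.

\bibitem{AO1} Agram, N., \& \O ksendal, B. (2023). Stochastic Fokker-Planck PIDE for conditional McKean-Vlasov jump diffusions and applications to optimal control. SIAM J. Control Optim., 61(3), 1472--1493.

\bibitem{AO2} Agram, N., \& \O ksendal, B. (2017). Stochastic control of memory mean-field processes. arXiv:1701.01801.

\bibitem{APO} Agram, N., Pucci, G., \& \O ksendal, B. (2023). Impulse control of conditional McKean-Vlasov jump diffusions. arXiv:2301.01506.

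\bibitem{AC} Ananova, A., \& Cont, R. (2026). A pathwise Ito formula for weakly differentiable functions. arXiv:2608.07365.

\bibitem{CD} Cai, C., \& De Angelis, T. (2021). A change of variable formula with applications to multi-dimensional optimal stopping problems. arXiv:2104.05835.

\bibitem{FTT} Fadle, A., Talbi, M., \& Touzi, N. (2024). It\^o and It\^o-Wentzell chain rule for flows of conditional laws of continuous semimartingales: an easy approach. arXiv:2404.11010.

\bibitem{F} F\"ollmer, H. (1981). Calcul d'It\^o sans probabilit\'es. S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 143--150.

\bibitem{H} Hirai, Y. (2021). It\^o-F\"ollmer calculus in Banach spaces I: The It\^o formula. arXiv:2104.08138.

\bibitem{JS} Jacod, J., \& Shiryaev, A. N. (2003). Limit Theorems for Stochastic Processes. 2nd edition. Springer.

\bibitem{M} M\'etivier, M. (1982). Semimartingales: A Course on Stochastic Processes. De Gruyter.

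\bibitem{O} \O ksendal, B. (2003). Stochastic Differential Equations. 6th edition. Springer.

\bibitem{OS} \O ksendal, B., \& Sulem, A. (2019). Applied Stochastic Control of Jump Diffusions. 3rd edition. Springer.

\bibitem{P} Peskir, G. (2007). A change-of-variable formula with local time on surfaces. S\'eminaire de Probabilit\'es XL, Lecture Notes in Math. 1899, Springer, 69--96.

\bibitem{TTZ} Talbi, M., Touzi, N., \& Zhang, J. (2021). Dynamic programming equation for the mean field optimal stopping problem. arXiv:2103.05736.

\end{thebibliography}

\end{document}
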